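# Selective sampling from adversarial streams for convex classes of low entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selective sampling of concepts that compare a function value $f(x)$ with an offset $t$. The offset is random, with a density bounded above and below, but the points $x$ are chosen by an adaptive adversary. Suppose that $f$ lies in a convex class whose distribution-free $L_1$ entropy is $O(\epsilon^{-p})$ with $p<1$. We show that, on all sufficiently long streams, an expected $O(\epsilon^{-p}\ln^{5/2}(1/\epsilon))$ labels suffice for an expected error rate $\epsilon$, even under bounded label noise. When the entropy has order $\epsilon^{-p}$, this is within the logarithmic factor of the number of arbitrary yes–no questions needed on the hardest i.i.d. stream. The statement fails without convexity, and it fails for $p=1$. The main step is to construct, for every such class, one log-concave prior that dominates a slightly blurred copy of each of its members.

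**Keywords:** selective sampling, query by committee, online learning, metric entropy, convex geometry

## 1. Introduction

A label carries at most one bit. A learner that filters its queries from a stream therefore needs at least as many labels as there are bits in an approximate description of the target (Kulkarni, Mitter & Tsitsiklis, 1993). When are that many labels enough?

Freund, Seung, Shamir and Tishby (1997) gave an answer for their "parallel planes" problem, in which a linear function of a direction $x$ is compared with a uniform offset. Its version spaces are convex, so each query of the Query by Committee algorithm gains a constant amount of information. They noted that this geometric argument does not use the distribution of the directions. Their passage from information to prediction, however, needs independent instances, a random target, exact labels and finite dimension. They asked for extensions to other concept classes and to noisy labels.

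We remove all four requirements for convex classes whose entropy exponent $p$ is less than one. For these classes, a learner facing an adversary needs about as many labels as a learner that asks arbitrary questions on the hardest random stream.

Much of the later theory of active learning concerns independent instances (Hanneke & Yang, 2015). Concepts of the form studied here are known as boundary fragments. Castro and Nowak (2008) found their learning rates for Hölder classes, when the learner selects its own query points.

For adversarial streams there are two general methods. One requests labels at random times (Cesa-Bianchi, Lugosi & Stoltz, 2005), which does not give error rates below the reciprocal of the number of labels. The other requests a label whenever the plausible hypotheses disagree. It has been analyzed, under a different model of the labels, for linear classes (Dekel, Gentile & Sridharan, 2012) and for general classes (Sekhari et al., 2023). The general bounds involve the eluder dimension (Russo & Van Roy, 2013), which can be polynomially larger than the entropy even for convex classes. Similarly, the sharp inequality of Ullrich (2025) for recovering a convex class in the uniform norm gives $\epsilon^{-p/(1-p)}$ function values. Our bound has exponent $p$ and does not involve the eluder dimension.

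Several ingredients come from earlier work. Updating a log-concave density by threshold answers near its centroid was used in contextual search, where every round is answered (Paes Leme, Podimata & Schneider, 2022). Our update is a leaky hinge, a familiar device against bounded noise (Diakonikolas, Gouleakis & Tzamos, 2019). Lemma 4 adapts the factorization argument of Dadush, Nikolov, Talwar and Tomczak-Jaegermann (2018) from discrepancy theory, removing its dependence on the ambient dimension. On each of its fibers, our prior is the maximum likelihood density studied by Mourtada (2023). The new contributions are the existence of the prior and the resulting label bound.

The results have limits. The offset must be random, unless the learner may choose it. The bounds refer to the entropy under the worst distribution of $x$. The learner knows the class, the length of the stream, and bounds on the noise and on the offset density. We make no claim about running time.

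Section 2 sets up the model, and Section 3 gives three examples. Section 4 describes the algorithm, whose labels and mistakes are bounded in Section 5 in terms of its prior. Section 6 constructs the prior and proves the main result, Theorem 3, together with a lower bound. Section 7 discusses other classes and online learnability, and Section 8 lists open problems.

## 2. Preliminaries

Let $\mathbf F$ be a nonempty class of functions from a set $X$ to $[0,1]$. Each $f\in\mathbf F$ defines a concept on $X\times[0,1]$, which labels $(x,t)$ by $+1$ if $f(x)\ge t$ and by $-1$ otherwise. If $x$ has distribution $\mathcal D$ and $t$ is uniform, the concepts of $f$ and $f'$ disagree with probability $\|f-f'\|_{L_1(\mathcal D)}$.

The *entropy* $H(r)$ is the natural logarithm of the number of $L_1(\mathcal D)$ balls of radius $r$ needed to cover $\mathbf F$, maximized over finitely supported $\mathcal D$. We write $C$ for absolute constants and $C_p$ for constants that depend only on $p$.

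Fix $\lambda,\gamma\in(0,1]$. Learning takes $T$ rounds. In round $i$ an adversary, who knows everything that happened earlier, chooses:

- a point $x_i\in X$ and a boundary value $\theta_i\in[0,1]$;
- a probability density on $[0,1]$ with values in $[\lambda,1/\lambda]$;
- for each offset, a flip probability of at most $(1-\gamma)/2$.

The offset $t_i$ is then drawn from this density. The correct label is $+1$ if $\theta_i\ge t_i$ and $-1$ otherwise. The learner sees $(x_i,t_i)$ and predicts the label. It may then call **Label**, which returns the correct label, flipped with the chosen probability.

Let $N_{\rm label}$ be the expected number of calls, and let $N_{\rm err}$ be the expected number of predictions that differ from the correct label. For a fixed $f\in\mathbf F$ put
$$L_f=E\sum_{i=1}^T|\theta_i-f(x_i)| .$$
The stream is *realizable*, with target $f$, if $\theta_i=f(x_i)$ in every round.

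By a *log-concave prior* we mean a distribution $\mathcal P$ on a finite-dimensional affine space of real functions on $X$, with a log-concave density and finite exponential moments of all orders. It need not be supported on $\mathbf F$.

**Definition.** The prior $\mathcal P$ *covers* $\mathbf F$ with *blur* $b>0$, *bias* $\delta$ and *cost* $W\ge1$ if for every $f\in\mathbf F$ there is a distribution $\nu_f\le e^W\mathcal P$ such that, for all $x\in X$,
$$E_{z\sim\nu_f}|z(x)-f(x)|\le b,\qquad |E_{z\sim\nu_f}z(x)-f(x)|\le\delta .$$

The condition $\nu_f\le e^W\mathcal P$ is the domination of Freund et al. (1997, Section 6.3). Their bound on the number of instances grows by a factor of about $e^{2W}$ under this condition. Our bounds will be linear in $W$.

## 3. Three simple learning problems

In these examples the offsets are uniform and there is no noise.

First let $\mathbf F$ consist of the convex 1-Lipschitz functions from $[0,1]$ to $[0,1]$. This class is convex, and $H(r)=O(r^{-1/2})$ (Bronshtein, 1976). Let the target be $0$, and present the points $2\epsilon,4\epsilon,\dots$ in order, each many times. When $2j\epsilon$ first appears, the function $\max(0,x-2(j-1)\epsilon)$ agrees with all earlier labels, yet differs from the target there by $2\epsilon$. A filter that insists on narrowing the version space to width $\epsilon$ at each point thus asks for order $1/\epsilon$ labels. Theorem 3 shows that about $\epsilon^{-1/2}$ suffice for error rate $\epsilon$.

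Next let $\mathbf F$ consist of the indicators of $K\ge4$ points. This class is not convex, and $H(r)\le\ln K$ for all $r$. Draw the target and the points uniformly, and suppose that $N_{\rm label}\le K/16$. With probability at least $1/2$ the learner makes at most $K/4$ queries, and all are answered negatively. While this lasts, the target is uniform over the unqueried points, and each prediction errs with probability at least $1/K$. An error rate below $1/(2K)$ therefore needs order $K$ labels, exponentially more than the entropy.

Finally let $\mathbf F$ consist of the nondecreasing functions from $[0,1]$ to $[0,1]$. This class is convex, and $H(r)=O(1/r)$ (van der Vaart & Wellner, 1996, Theorem 2.7.5). Let the target be the indicator of $[w,1]$, with $w$ uniform. The adversary presents the midpoint of the interval of values of $w$ consistent with the earlier correct labels. Each label is then a fair coin given the past, so every learner makes $T/2$ mistakes on average, even if it sees all the labels. Hence no bound in terms of $H$ is possible when $p=1$.

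## 4. The soft committee algorithm

The algorithm keeps a log-concave distribution in place of a version space. We regard it as a large committee, and summarize its opinion at $x$ by a mean $m$ and a spread $s$. A label is considered only when the offset is close to the mean, relative to the spread. In Figure 1, $C_0$ is an absolute constant fixed in Lemma 1.

> **Input:** $T,\lambda,\gamma$, and a log-concave prior $\mathcal P$ with blur $b$ and cost $W$.
>
> **Initialize** $\mathcal P_1=\mathcal P$, $\ \eta=\gamma/(8C_0)$, $\ \kappa=\min\{1,\lambda W/(\gamma^3bT)\}$.
>
> **For** $i=1,\dots,T$, on receiving $(x,t)$:
>
> 1. Let $m=E_{\mathcal P_i}z(x)$ and $s=\max\{12b,\ E_{\mathcal P_i}|z(x)-m|\}$. Predict $+1$ if $m\ge t$ and $-1$ otherwise.
> 2. Without looking at $t$, choose an interval $I\subseteq[0,1]$ of length $\min\{1,\gamma s/16\}$ that contains the point of $[0,1]$ nearest to $m$.
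> 3. If $t\in I$, *accept* the instance with probability $\kappa$. If it is not accepted, set $\mathcal P_{i+1}=\mathcal P_i$.
> 4. If it is accepted, set $y=+1$ when $m<0$, set $y=-1$ when $m>1$, and otherwise obtain $y$ from **Label**. Let $d\mathcal P_{i+1}\propto e^{\eta\xi}\,d\mathcal P_i$, where
> $$\xi(z)=\frac{y\,(z(x)-m)-\frac\gamma2|z(x)-m|}{s}.$$

*Figure 1.* Query by a soft committee.

Since $\xi$ is concave and grows at most linearly, every $\mathcal P_i$ is a log-concave prior.

## 5. Relating the prior to labels and mistakes

THEOREM 1 *Suppose that a log-concave prior covers $\mathbf F$ with blur $b$, bias at most $\gamma b$ and cost $W$. Then for every adversary and every $f\in\mathbf F$, the algorithm of Figure 1 satisfies*
$$N_{\rm label}\le \frac{CW}{\gamma^2}\Big(1+\frac{L_f}{\gamma bT}\Big),\qquad
N_{\rm err}\le\frac{C}{\lambda^3}\Big(bT+\frac{L_f}{\gamma}+\frac{W}{\gamma^3}\Big).$$

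The idea is that the two terms of $\xi$ handle two different situations. When $f(x)$ is near the mean, the second term concentrates the committee, which is constant progress. When $f(x)$ is at a large distance $\Delta$, the first term makes progress proportional to $\Delta/s$. Instances are accepted at a rate proportional to $s$, so the progress per round is proportional to $\Delta$, as is the probability of a mistake.

Fix $f$, write $\nu=\nu_f$, and measure progress by the relative entropy $\Phi_i=\mathrm{KL}(\nu\,\|\,\mathcal P_i)$. We have $\Phi_i\ge0$ and $\Phi_1\le W$. Put $\Delta_i=f(x_i)-m_i$ and $e_i=|\theta_i-f(x_i)|$.

LEMMA 1 *Condition on the past, on the adversary's choices in round $i$, and on the instance being accepted. Then*
$$E[\Phi_i-\Phi_{i+1}]\ge\frac{\eta\gamma}8\Big(1+\frac{|\Delta_i|}{s_i}\Big)-\frac{\eta\gamma}2\,\mathbf 1[s_i=12b]-\frac{2\eta e_i}{s_i}.$$

**Proof:** We drop the index $i$. The decrease of $\Phi$ equals
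$$\eta E_\nu\xi-\ln E_{\mathcal P_i}e^{\eta\xi}.$$

We first claim that
$$E[y]\,\Delta\ge\gamma|\Delta|-2e-\gamma s/8. \tag{1}$$
If $m\notin[0,1]$, then $y\Delta=|\Delta|$. Otherwise $m\in I$. If $|\Delta|>e+|I|$, every offset in $I$ has the sign of $\Delta$ as its correct label, so $E[y]\Delta\ge\gamma|\Delta|$. If $|\Delta|\le e+|I|$, then $y\Delta\ge-|\Delta|\ge\gamma|\Delta|-2(e+|I|)$. This proves (1).

Using (1), the bounds on bias and blur, and $s\ge12b$, we get
$$s\,E[E_\nu\xi]\ \ge\ \gamma|\Delta|-2e-\frac{\gamma s}8-\gamma b-\frac\gamma2(|\Delta|+b)\ \ge\ \frac{\gamma|\Delta|}2-\frac{\gamma s}4-2e. \tag{2}$$

Under $\mathcal P_i$ the variable $U=(z(x)-m)/s$ is log-concave, with $EU=0$ and $E|U|\le1$. Such a variable satisfies $Ee^{|U|/C}\le2$ (Borell, 1974). Since $|\xi|\le2|U|$ and $e^u\le1+u+u^2e^{|u|}$, there is an absolute $C_0\ge1$ such that, for $\eta\le1/C_0$ and either value of $y$,
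$$\ln E_{\mathcal P_i}e^{\eta\xi}\le\eta E_{\mathcal P_i}\xi+C_0\eta^2 .$$
For our choice of $\eta$ the right side is $-\frac{\eta\gamma}2E|U|+\frac{\eta\gamma}8$. Together with (2), the expected decrease is at least
$$\eta\gamma\Big(\frac{|\Delta|}{2s}+\frac{E|U|}2-\frac38\Big)-\frac{2\eta e}s .$$
The lemma follows because $E|U|=1$ unless $s=12b$. ∎

**Proof of Theorem 1:** Let $q_i$ be the probability of acceptance in round $i$, given the past and the adversary's choices. Then
$$\kappa\lambda\min\{1,\gamma s_i/16\}\le q_i\le\frac{\kappa\gamma s_i}{16\lambda}. \tag{3}$$
Sum Lemma 1 over the rounds and use the upper bound in (3). This gives
$$B:=E\sum_iq_i\Big(1+\frac{|\Delta_i|}{s_i}\Big)\le\frac{64C_0W}{\gamma^2}+\frac\kappa\lambda\,(3\gamma bT+L_f). \tag{4}$$
The bound on labels follows from $N_{\rm label}\le B$ and $\kappa/\lambda\le W/(\gamma^3bT)$.

The lower bound in (3) gives
$$q_i\Big(1+\frac{|\Delta_i|}{s_i}\Big)\ge\frac{\kappa\lambda\gamma}{16}\min\{1,|\Delta_i|\}.$$
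A mistake requires $t_i$ to fall between $m_i$ and $\theta_i$, which has probability at most $(\min\{1,|\Delta_i|\}+e_i)/\lambda$. Hence
$$N_{\rm err}\le\frac{16B}{\kappa\lambda^2\gamma}+\frac{L_f}\lambda .$$
Substituting (4) and $1/\kappa\le1+\gamma^3bT/(\lambda W)$ completes the proof. ∎

## 6. Classes that have a log-concave prior of small cost

### 6.1. Finite-dimensional classes

Suppose that $\mathbf F$ is closed, convex and $d$-dimensional, with $d\ge1$. Fix $f_0\in\mathbf F$ and $b\le1/2$, and put $G=\mathbf F-\mathbf F$. Take $\mathcal P$ uniform on $f_0+2G$ and $\nu_f$ uniform on $f+bG$. This covers $\mathbf F$ with blur $b$, no bias and cost $d\ln(2/b)$.

Theorem 1 thus gives the parallel planes problem an exponential decrease of error with the number of labels. It does so for every target, for adversarial directions and for noisy labels.

### 6.2. Convex classes of low entropy

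In general the dimension needed to approximate a class uniformly is much larger than its entropy, so the preceding construction is too expensive. We will measure the class by volume in a few directions and by mean width in all the others.

THEOREM 2 *Let $\mathbf F$ be convex, $0<p<1$ and $0<\epsilon\le1$, and let $n\ge1$ be an integer. Suppose that*
$$H(r)\le n(\epsilon/r)^p\quad\text{for all }0<r\le\epsilon. \tag{5}$$
*Then for every $0<\delta\le\epsilon$ there is a log-concave prior that covers $\mathbf F$ with blur $3\epsilon$, bias $\delta$ and cost*
$$W=n\ln(2/\epsilon)+C_p\,n\ln^{5/2}(2n).$$

**Proof:** We give the construction here. It uses Lemmas 2, 3 and 4, which are proved in Appendix A.

For a convex set $V$ of functions and a set $S$ of $k$ points, let $V|_S\subset R^k$ be the set of restrictions. Define
$$v_k(V)=\sup_{|S|=k}\mathrm{vol}_k(V|_S)^{1/k},$$
with $v_k=0$ if the domain has fewer than $k$ points. Zero-dimensional volume is taken to be $1$.

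Put $G=\mathbf F-\mathbf F$. For $|S|=k$, the set $G|_S$ is covered by $e^{2H(r)}$ balls of $\ell_1$ radius $2rk$. Each has volume $(4rk)^k/k!\le(4er)^k$. Choosing $r=\epsilon(n/k)^{1/p}$ in (5) gives
$$v_k(G)\le81\epsilon\,(n/k)^{1/p}\quad\text{for }k\ge n. \tag{6}$$

This says nothing about $k<n$. The first lemma shows that fixing the values at fewer than $n$ points controls those volumes as well.

LEMMA 2 *Let $G$ be a symmetric convex set of $[-1,1]$-valued functions, and let $a>0$ satisfy $v_k(G)\le a$ for all $k\ge n$. Then there is a set $S$ with $|S|<n$ and $\mathrm{vol}(G|_S)>0$ such that $G_0=\{h\in G:h|_S=0\}$ satisfies*
$$k\,v_k(G_0)\le2ea(n+k)\quad\text{for all }k\ge1.$$

The second lemma reduces the problem to a finite domain.

LEMMA 3 *Under the assumptions of Theorem 2, there are a finite set $X_0\subseteq X$ and a map $x\mapsto\bar x\in X_0$ such that $|f(x)-f(\bar x)|\le\delta$ for all $f\in\mathbf F$ and $x\in X$.*

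The set $X_0$ may be very large, so the third lemma must not depend on its size. In a Euclidean space, write $w(V)=E\sup_{v\in V}\langle g,v\rangle$ for the Gaussian mean width, where $g$ is the standard Gaussian vector.

LEMMA 4 *Let $V$ be a symmetric convex body in a subspace $E_0$ of $R^{X_0}$. There is an inner product on $E_0$ for which $|z(x)|\le\|z\|$ for all $z\in E_0$ and $x\in X_0$, and*
$$w(V)\le C\Big(\sum_{k\ge1}\frac1k\big(k\,v_k(V)\ln(2k)\big)^{2/3}\Big)^{3/2}.$$

By Lemma 3 it is enough to cover $\mathbf F|_{X_0}$ with blur $2\epsilon$ and no bias, and then to extend each function by $z(x)=z(\bar x)$. So assume $X=X_0$, and replace $\mathbf F$ by its closure, which preserves (6). Now $G$ is a symmetric convex body in its linear span $E_1$.

Apply Lemma 2 with $a=81\epsilon$. Let $E_0$ be the subspace of $E_1$ that vanishes on $S$, and give it the inner product of Lemma 4 for $V=G_0$. For $k\le n$ we have $kv_k(G_0)\le C\epsilon n$. For $k>n$, (6) gives $kv_k(G_0)\le81\epsilon n(n/k)^{1/p-1}$. Since $p<1$, summing yields
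$$\ell:=w(G_0)\le C_p\,\epsilon n\ln^{5/2}(2n). \tag{7}$$

Choose a complement of $E_0$ in $E_1$. Write each element of $E_1$ as $(u,\zeta)$, where $u\in R^S$ is its restriction to $S$ and $\zeta$ is its component in $E_0$. Let $K_u=\{\zeta:(u,\zeta)\in2G\}$. Let $\phi$ be the density of $\epsilon g$ on $E_0$, and define
$$\psi(u,\zeta)=\sup_{v\in K_u}\phi(\zeta-v),$$
with $\psi=0$ when $K_u$ is empty. The distance from $\zeta$ to $K_u$ is jointly convex in $(u,\zeta)$, because $2G$ is convex. So $\psi$ is log-concave. It has bounded support in $u$ and Gaussian tails in $\zeta$. Fix $f_0\in\mathbf F$, and let $\mathcal P$ be the distribution with density $\psi/Z$, translated by $f_0$, where $Z=\int\psi$.

To bound $Z$ we use the inequality of McMullen (1991), in the Gaussian form given by Vitale (1996). It states that for every nonempty compact convex set $K$ in a Euclidean space,
$$E\exp\sup_{v\in K}\big(\langle g,v\rangle-\|v\|^2/2\big)\le e^{w(K)}.$$
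For $K=K_u/\epsilon$ the left side is $\int\psi(u,\zeta)\,d\zeta$. Also $K_u-K_u\subseteq4G_0$ and $w(K_u-K_u)=2w(K_u)$, so $w(K_u)\le2\ell$. Therefore
$$Z\le\mathrm{vol}(2G|_S)\,e^{2\ell/\epsilon}. \tag{8}$$

It remains to define $\nu_f$. Choose a uniform point of $G|_S$, and let $h$ be the element of $G$ of least $\ell_2$ norm with that restriction. This selection is an odd function, so $Eh=0$. Let $\nu_f$ be the distribution of
$$f+\epsilon h+\epsilon g,$$
where $g$ is an independent standard Gaussian vector of $E_0$. Its mean is $f$. We have $|h(x)|\le1$, and $Eg(x)^2\le1$ by Lemma 4, so the blur is at most $2\epsilon$.

After translation by $-f_0$, the coordinate $u$ is uniform on a translate of $\epsilon G|_S$. Given $u$, the coordinate $\zeta$ has density $\phi(\zeta-v)$ for some $v\in K_u$, because $f-f_0+\epsilon h\in2G$. The translated density is thus at most $\psi/\mathrm{vol}(\epsilon G|_S)$. By (8),
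$$\nu_f\le(2/\epsilon)^{|S|}e^{2\ell/\epsilon}\,\mathcal P .$$
Together with (7) and $|S|<n$, this proves the theorem. ∎

### 6.3. The number of labels

THEOREM 3 *Let $\mathbf F$ be convex, with $H(r)\le Ar^{-p}$ for all $0<r\le1$, where $A\ge1$ and $0<p<1$. Let $0<\epsilon\le1/2$, and put $R=A\epsilon^{-p}\ln^{5/2}(2A/\epsilon)$. For every $T,\lambda,\gamma$ there is a learner such that, for every adversary and every $f\in\mathbf F$,*
$$N_{\rm label}\le\frac{C_pR}{\gamma^2}\Big(1+\frac{L_f}{\gamma\epsilon T}\Big),\qquad
N_{\rm err}\le\frac{C}{\lambda^3}\Big(\epsilon T+\frac{L_f}\gamma+\frac{C_pR}{\gamma^3}\Big).$$

**Proof:** Apply Theorem 2 with $n=\lceil A\epsilon^{-p}\rceil$ and $\delta=\gamma\epsilon$, and then Theorem 1 with $b=3\epsilon$. ∎

On a realizable stream of length $T\ge C_pR/(\gamma^3\epsilon)$, the error rate is thus $O(\epsilon/\lambda^3)$, and the number of labels is at most $C_pR/\gamma^2$ however long the stream is. The same holds when the boundary values are within $\gamma\epsilon$ of a member of $\mathbf F$ on average.

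If the learner may choose the offsets, it can draw them uniformly. Then $N_{\rm err}$ is the expected total absolute error of the estimates $m_i$, clipped to $[0,1]$. So Theorem 3 also applies to regression on a stream that contains no randomness at all.

The matching lower bound is a standard application of Fano's inequality.

THEOREM 4 *Let $\mathbf F$ be any class, let the offsets be uniform, and let answers be flipped independently with probability $(1-\gamma)/2$. Allow the learner to replace each call to **Label** by any yes–no question about the target. If $N_{\rm err}\le\epsilon T$ on every realizable stream with i.i.d. points, then the supremum of $N_{\rm label}$ over these streams is at least*
$$\gamma^{-2}\big(H(4\epsilon)/2-\ln2\big).$$

**Proof:** Fix a finitely supported $\mathcal D$. Take a maximal subset of $\mathbf F$ with pairwise $L_1(\mathcal D)$ distances greater than $4\epsilon$. Its size $K$ is at least the covering number at radius $4\epsilon$. Draw the target uniformly from this subset.

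The prediction rule used in a uniformly random round has expected error at most $\epsilon$. With probability at least $1/2$ its error is at most $2\epsilon$, and then it identifies the target. By Fano's inequality, the learner's observations carry at least $\frac12\ln K-\ln2$ nats about the target. The instances and the learner's coins are independent of the target, and each answer passes through a channel of capacity at most $\gamma^2$ nats. By the chain rule the observations carry at most $\gamma^2$ times the average of $N_{\rm label}$. Now take the supremum over $\mathcal D$. ∎

Consequently, let $\mathbf F$ be convex with $H(r)$ of order $r^{-p}$ and $p<1$, and fix $\lambda$. On sufficiently long realizable adversarial streams, the optimal number of labels has order $\epsilon^{-p}/\gamma^2$, up to a factor $\ln^{5/2}(1/\epsilon)$.

## 7. Online learnability and rougher classes

Theorem 2 has a consequence that does not mention queries. Online learnability is governed by the sequential fat-shattering dimension (Rakhlin, Sridharan & Tewari, 2015). At margin $a$, this is the largest $d$ for which there are points $x_i$ and levels $t_i$, depending on $\sigma_1,\dots,\sigma_{i-1}$, with the following property. For every $\sigma\in\{\pm1\}^d$, some $f_\sigma\in\mathbf F$ has $\sigma_i(f_\sigma(x_i)-t_i)\ge a$ for all $i\le d$.

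The third example of Section 3 shows that this dimension can be infinite for a convex class with $p=1$. Below that exponent it obeys essentially the same bound as the entropy.

COROLLARY 1 *Under the assumptions of Theorem 3, the sequential fat-shattering dimension at margin $24\epsilon$ is at most $C_pR$.*

**Proof:** Take the prior used in Theorem 3, with blur $3\epsilon$ and cost $W\le C_pR$. Say that $z$ *follows* $\sigma$ if $\sigma_i(z(x_i)-t_i)>0$ for at least $3d/4$ indices. Under $\nu_{f_\sigma}$ each index fails with probability at most $1/8$, so $z$ follows $\sigma$ with probability at least $1/2$. Under $\mathcal P$ this probability is at least $e^{-W}/2$. On the other hand, a fixed $z$ follows a uniform $\sigma$ with probability at most $e^{-d/8}$, by the Azuma–Hoeffding inequality. Hence $d\le8(W+\ln2)$. ∎

For $p\ge1$ a stronger assumption than a bound on $H$ is unavoidable. Entropy in the uniform norm is enough, and then convexity is not needed. The following argument is a subsampled form of the multiscale halving used in contextual search (Liu, Paes Leme & Schneider, 2021).

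THEOREM 5 *Let $p\ge1$, $A\ge1$ and $0<\epsilon\le1/2$. Suppose that for every $0<r\le1$ the class $\mathbf F$ has an $r$-net in the uniform norm of size at most $\exp(Ar^{-p})$. On sufficiently long realizable streams with uniform offsets and no noise, there is a learner with $N_{\rm err}\le12\epsilon T$ and $N_{\rm label}\le C_pA\epsilon^{-p}\ln^2(1/\epsilon)$.*

**Proof:** Let $J=\lceil\log_2(1/\epsilon)\rceil$ and $r_j=2^{-j}$ for $1\le j\le J$. Start with $[0,1]$-valued $r_j$-nets of size at most $2^{h_j}$, where $h_j=2Ar_j^{-p}$. Put
$$n=\frac1\epsilon\sum_jr_jh_j\le C_pAJ\epsilon^{-p},\qquad\kappa=n/T,$$
and assume that $T$ is large enough for $\kappa\le r_J$.

Given $(x,t)$, let $m_j$ be a median of the values at $x$ of the surviving members of net $j$, and let $I_j=[m_j-2r_j,m_j+2r_j]$. Predict by comparing $t$ with a point of $I_1\cap\dots\cap I_k$, for the largest $k$ for which this intersection is nonempty. For each $j$ with $r_j<|t-m_j|\le2r_j$, request the label $y$ with probability $\kappa/r_j$. After such a request, delete from net $j$ every $z$ with $y(z(x)-t)<-r_j$. This uses at most $2Jn$ labels in expectation, and never deletes a member within $r_j$ of the target $f$.

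Call a round *bad for $j$* if $f(x)\notin I_j$. In such a round, with probability at least $\kappa$, scale $j$ requests a label between $m_j$ and $f(x)$, and half of the survivors are deleted. So at most $h_j/\kappa$ rounds are bad for $j$ in expectation.

No round is bad for $j=1$. If $j$ is the first bad scale, both $f(x)$ and the prediction point lie in $I_{j-1}$, so a mistake has probability at most $8r_j$. If no scale is bad, it has probability at most $4\epsilon$. Thus $N_{\rm err}\le4\epsilon T+8\sum_jr_jh_j/\kappa=12\epsilon T$. ∎

In this noiseless setting, Theorems 3 and 5 together cover every convex class with uniform-norm entropy $O(r^{-p})$, for every $p>0$. In each case $\epsilon^{-p}$ labels suffice up to logarithmic factors.

## 8. Summary

For convex classes with entropy exponent below one and random offsets, the number of labels needed on an adversarial stream is determined by the entropy, up to logarithmic factors. The proof has two parts. Every such class has a log-concave prior that dominates blurred copies of all its members. A committee drawn from such a prior can then be updated so that its labels and mistakes are linear in the logarithm of the domination factor.

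Several questions remain. We do not know how much of the logarithmic factor is necessary. Theorem 2 uses the entropy at all scales below $\epsilon$, and it would be interesting to bound the labels by the sequential entropy at a single scale. We allow arbitrary boundary values and bounded noise, but not arbitrary labelings of the offsets, so the fully agnostic case is open. Finally, the finite domain of Lemma 3 can be enormous, and efficient versions of the prior would be valuable.

## Appendix A. Proofs of Lemmas 2–4

**Proof of Lemma 2:** Let $Q(S)=\mathrm{vol}(G|_S)/a^{|S|}$, so that $Q(\emptyset)=1$. We have $Q(S)\le1$ when $|S|\ge n$, and $Q(S)\le(2/a)^{|S|}$ always. Hence $Q^*=\sup Q$ is finite. Choose $S$ with $Q(S)\ge Q^*/2$, taking $S=\emptyset$ if $Q^*\le2$. In both cases $|S|<n$ and $Q(S)>0$.

Let $S'$ have $k$ points. We may assume it is disjoint from $S$, since otherwise $G_0|_{S'}$ has volume zero. Put $\beta=k/(n+k)$. As $G\supseteq(1-\beta)G+\beta G_0$, the fiber of $G|_{S\cup S'}$ over each point of $(1-\beta)G|_S$ contains a translate of $\beta G_0|_{S'}$. By Fubini's theorem,
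$$\mathrm{vol}(G|_{S\cup S'})\ge(1-\beta)^n\beta^k\,\mathrm{vol}(G|_S)\,\mathrm{vol}(G_0|_{S'}).$$
The left side is at most $2a^k\,\mathrm{vol}(G|_S)$ by the choice of $S$, and $(1-\beta)^n\ge e^{-k}$. Thus $\mathrm{vol}(G_0|_{S'})\le2(ea/\beta)^k$, which gives the lemma. ∎

**Proof of Lemma 3:** We use the case $k=1$ of Lemma 2, which is a volumetric form of the inequality of Ullrich (2025). Let $\omega=\delta/9$. By (6), Lemma 2 applies with any $n'\ge n$ and $a=81\epsilon(n/n')^{1/p}$. It shows that every $h\in G_0$ has $\sup|h|\le ea(n'+1)$. Since $p<1$, this is at most $\omega$ for large $n'$. Fix the corresponding $S$.

The symmetric convex set $G|_S$ has positive volume, so it contains a cube $[-c,c]^S$ with $c>0$. Suppose that $h\in G$ and $|h|\le c\omega$ on $S$. Choose $h'\in G$ with $\omega h'=h$ on $S$. Then $(h-\omega h')/(1+\omega)\in G_0$, so $\sup|h|\le\omega+(1+\omega)\omega\le3\omega$.

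A finite subset of $\mathbf F$ that is $c\omega$-dense on $S$ is therefore $3\omega$-dense in the uniform norm on $X$. Partition $X$ into finitely many cells, on each of which every member of this subset varies by at most $3\omega$. Every $f\in\mathbf F$ then varies by at most $9\omega=\delta$ on each cell. Take one point from each cell. ∎

**Proof of Lemma 4:** The case $E_0=\{0\}$ is trivial. Otherwise identify $E_0$ with $R^D$, and identify each $x\in X_0$ with the vector that represents evaluation at $x$. These vectors span $R^D$. Let $h(u)=\sup_{v\in V}u\cdot v$.

An inner product with matrix $P$ satisfies the first requirement exactly when $P\succeq xx^{\mathsf T}$ for all $x$. The mean width of $V$ under it is $Eh(P^{1/2}g)$. The feasible matrices form a nonempty closed set of positive definite matrices. The mean width is continuous, and tends to infinity with $\|P\|$ because $V$ has an interior. So it has a minimum $\ell>0$. Change coordinates so that a minimizer is the identity. Then $\|x\|\le1$ for all $x$. Equality holds for some $x$, since otherwise $P$ could be scaled down.

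The gradient $\nabla h(g)$ exists almost surely and belongs to $V$. Define
$$M=\ell^{-1}E[\nabla h(g)\,g^{\mathsf T}].$$
Gaussian integration by parts gives $\ell M=E[h(g)(gg^{\mathsf T}-I)]$, so $M$ is symmetric. Since $\nabla h(g)\cdot g=h(g)$, its trace is $1$.

We claim that
$$M=E_{x\sim\mu}\,xx^{\mathsf T} \tag{A.1}$$
for some distribution $\mu$ on the points with $\|x\|=1$. If not, there is a symmetric matrix $B$ that strictly separates $M$ from these matrices $xx^{\mathsf T}$. All of them, like $M$, have trace $1$. So after adding a multiple of $I$ to $B$ we have
$$\mathrm{tr}(BM)<0<x^{\mathsf T}Bx\quad\text{for all }x\in X_0\text{ with }\|x\|=1.$$
For small $\tau>0$ we then have $\|(I+\tau B)^{-1}x\|\le1$ for every $x\in X_0$, so $P=(I+\tau B)^2$ is feasible. By dominated convergence its mean width is $\ell+\tau\ell\,\mathrm{tr}(BM)+o(\tau)<\ell$. This contradiction proves (A.1).

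Let $\sigma_1\ge\sigma_2\ge\dots\ge0$ be the eigenvalues of $M$, and fix $k$ with $\sigma_k>0$. Draw $x_1,\dots,x_k$ independently from $\mu$. The vectors $Mx_j$ have second moment matrix $M^3$. By the Cauchy–Binet formula, their expected Gram determinant is $k!$ times the $k$th elementary symmetric function of the numbers $\sigma_j^3$. We can therefore fix points for which
$$\det\big(x_i^{\mathsf T}M^2x_j\big)_{i,j\le k}\ge k!\,\sigma_k^{3k}. \tag{A.2}$$
Let $\Pi:R^D\to R^k$ be restriction to these points. By (A.2) it is onto, so $\Pi V$ is the unit ball of a norm $\|\cdot\|_Y$ on $R^k$.

We now use Pisier's bound on the $K$-convexity constant (Pisier, 1989, Chapter 2). For every $k$-dimensional normed space $Y$, every $D$ and every square integrable $\varphi:R^D\to Y$, the linear map $\Lambda=E[\varphi(g)g^{\mathsf T}]$ satisfies
$$E\|\Lambda g\|_Y^2\le K_k^2\,E\|\varphi(g)\|_Y^2,\qquad K_k=C\ln(2k).$$
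Take $\varphi=\Pi\nabla h$. Then $\|\varphi\|_Y\le1$ and $\Lambda=\ell\,\Pi M$. Applying the bound after restricting to $k$ points is what removes the dependence on $D$.

By Markov's inequality, the Gaussian vector $\ell\,\Pi Mg$ lies in $2K_k\Pi V$ with probability at least $3/4$. Bounding its density by means of (A.2) gives
$$\frac34\le\frac{\big(2K_k\,v_k(V)\big)^k}{(2\pi)^{k/2}\,\ell^k\,\big(k!\,\sigma_k^{3k}\big)^{1/2}} .$$
Take $k$th roots and use $k!\ge(k/e)^k$. This yields $\ell\sqrt k\,\sigma_k^{3/2}\le C\,v_k(V)\ln(2k)$, that is,
$$\sigma_k\le\frac1k\Big(\frac{C\,k\,v_k(V)\ln(2k)}{\ell}\Big)^{2/3}.$$
The eigenvalues sum to $1$, so summing over $k$ proves the lemma. ∎

## References

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54, 2008.

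N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51, 2005.

D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann. Balancing vectors in any norm. In *FOCS*, 2018.

O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, 13, 2012.

I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28:133–168, 1997.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

S. Kulkarni, S. Mitter, and J. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 11, 1993.

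A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. In *SODA*, 2021.

P. McMullen. Inequalities between intrinsic volumes. *Monatshefte für Mathematik*, 111, 1991.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. In *COLT*, 2022.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*, 2013.

A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. In *NeurIPS*, 2023.

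M. Ullrich. Sampling and entropy numbers in the uniform norm. arXiv:2507.20770, 2025.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

R. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24, 1996.
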